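# Sharp Performance Guarantees for Information Theoretic Tracking of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy measurement selection obtains at least half of the optimal mutual information in a sequential estimation problem. The known improvement for diffusive processes vanishes as the diffusion weakens. We ask what the true factor is when a fixed set of linear Gaussian sensors tracks a Gaussian random walk. Over long horizons it is exactly $1/\rho\approx0.7346$, where
$$\rho=\max_{a>0}\ \frac1a\operatorname{arccosh}\Big(1+\frac{a(e^a-1)}2\Big),$$
and this guarantee holds however weak the diffusion. Reversible linear diffusions admit a factor of $3/5$, while the factor returns to $1/2$ without reversibility or without Gaussianity. For random walks we also give a one-step rule that achieves $5/6$, and we show that approximating the optimal information rate within $0.877$ is NP-hard.

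## 1 Introduction

A tracking system usually faces the same choice many times. A camera can survey a scene or zoom in on one object, and a network monitoring a drifting field can query any one of its nodes. The options stay fixed, while the motion of the state renews the uncertainty that earlier measurements removed.

A standard reward is the mutual information (MI) between the state trajectory and the observations. The greedy heuristic takes at each time the observation with the largest MI given the earlier ones. It achieves a factor $1-1/e$ for selecting a subset of given size [2, 4]. For sequential selection, Williams, Fisher and Willsky [1] established the factor $1/2$; see also [3] and the scheduling results of [5, 6]. Planning the whole horizon by continuous greedy optimization gives $1-1/e$ [7]. Guarantees for other Kalman filtering criteria require restrictive conditions or depend on the system parameters [8, 9].

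The factor is improved in [1] to $1/(1+\alpha)$ if at most a fraction $\alpha$ of each observation's information about the current state carries over to the next state. That result is illustrated on a Gaussian random walk with fixed sensors. As the diffusion weakens, $\alpha$ tends to one and the improvement disappears. Does the greedy heuristic really deteriorate to $1/2$ on this model?

Section 2 shows that it does not, and finds the exact long-run factor. Section 3 examines which properties of the dynamics are responsible. Section 4 gives a better rule and a limit on all efficient algorithms. To our knowledge, no parameter-free factor above $1/2$ was known for the greedy heuristic in this model, nor one above $1-1/e$ for any efficient method.

The proofs put a price on variance, which diffusion supplies at a constant rate and measurements consume. Relaxations in this spirit go back to Whittle [10], and to [11] for Kalman filters. Our two-parameter comparison is modelled on smoothness arguments for the price of anarchy [12], and the balance between information gained and dissipated is studied in [13].

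We write $\operatorname{tr}f(A)$ for the sum of $f$ over the eigenvalues of $A$. We use two classical facts about symmetric matrices [14]. The trace inequality states that $\operatorname{tr}AB\ge\sum_i a_ib_i$ when the eigenvalues $a_i$ and $b_i$ are sorted in opposite orders. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

## 2 A Sharp Performance Guarantee

Consider first a scalar random walk with unit step variance, measured every $k$ steps with precision (inverse noise variance) $m/k$. The signal to noise ratio at successive measurements follows the contraction $y\mapsto y/(1+y)+m$. Its limit satisfies $y^2/(1+y)=m$, so
$$\log(1+y)\longrightarrow\operatorname{arccosh}(1+m/2).\tag{1}$$
This formula turns out to determine the worst case over all dimensions and all sensors.

**Assumption 1.** *The state $x_t\in\mathbb R^n$ obeys $x_{t+1}=x_t+w_t$, where $w_t\sim\mathcal N(0,Q)$, $x_1\sim\mathcal N(0,P_1)$ and $Q,P_1\succ0$. At each time we choose $u$ from a fixed finite set $\mathcal U$ and receive $z_t^u=C_ux_t+v_t^u$, where $v_t^u\sim\mathcal N(0,I)$. The initial state and all noises are independent. Observations may have any dimension.*

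Let $M_u=C_u^\top C_u$ and $\ell(P,M)=\log\det(I+PM)$. The covariances before and after the measurement at time $t$ satisfy
$$P_t^+=(P_t^{-1}+M_{u_t})^{-1},\qquad P_{t+1}=P_t^++Q.$$
We take the reward to be twice the conditional MI,
$$\ell_t=\ell(P_t,M_{u_t})=\log\det P_t-\log\det P_t^+.$$
Let $O_T$ be the largest total reward over $T$ steps, and let $R^*=\limsup O_T/T$. The covariances depend only on the sensors chosen, so $O_T$ is also the closed loop optimum.

**Definition 1.** *The greedy heuristic selects $u_t\in\arg\max_u\ell(P_t,M_u)$, with ties broken arbitrarily. Its reward at time $t$ is $g_t$, its total is $G_T=\sum_{t\le T}g_t$, and its rate is $R^g=\liminf G_T/T$.*

**Theorem 1.** *Under Assumption 1,*
$$O_T\le\rho\,G_T+O(\log T)\qquad\text{and}\qquad R^*\le\rho R^g,$$
*where $\rho=\max_{a>0}a^{-1}\operatorname{arccosh}(1+a(e^a-1)/2)\approx1.3613$. No smaller constant is valid for all models.*

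Constants in $O(\cdot)$ may depend on the model. The proof uses two functions, defined by writing $m=2\sinh r$:
$$\delta(m)=\tanh(r/2),\qquad\Psi(m)=r-\tanh(r/2).$$
Differentiation gives, for $m>0$,
$$m\Psi'(m)=\delta(m),\qquad\Psi(m)=\max_{y\ge0}\Big\{\log(1+y)-\frac{y^2}{m(1+y)}\Big\}.\tag{2}$$
For the second identity, put $1+y=e^s$. The expression becomes $s-2(\cosh s-1)/m$, which is largest at $s=r$.

The first lemma evaluates a measurement that must pay a price $\Lambda$ for the covariance it removes.

**Lemma 1.** *Let $\Lambda\succ0$ and $M\succeq0$, and write $S^+=(S^{-1}+M)^{-1}$. Then*
$$\max_{S\succ0}\big\{\ell(S,M)-\operatorname{tr}\Lambda(S-S^+)\big\}=\operatorname{tr}\Psi(\Lambda^{-1}M).$$

*Proof.* Change coordinates so that $\Lambda=I$, and assume $M\ne0$. Write $M=C^\top C$ with $C$ of full row rank, and set $\Gamma=CC^\top$ and $Y=CSC^\top$. The eigenvalues $m_i$ of $\Gamma$ are the nonzero eigenvalues of $M$. We have $S-S^+=SC^\top(I+Y)^{-1}CS$ and $C^\top\Gamma^{-1}C\preceq I$. Hence
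$$\operatorname{tr}(S-S^+)\ge\operatorname{tr}\big(\Gamma^{-1}Y^2(I+Y)^{-1}\big)\ge\sum_i\frac{y_i^2}{m_i(1+y_i)}$$
by the trace inequality, where the eigenvalues $y_i$ of $Y$ are sorted in the same order as the $m_i$. Since $\ell(S,M)=\sum_i\log(1+y_i)$, Eq. (2) gives the upper bound. It is attained by taking $S$ to commute with $M$ and each $y_i$ to be the maximizer in Eq. (2). □

The covariances $S_t$ of any schedule satisfy $\sum_{t\le T}(S_t-S_t^+)\preceq P_1+(T-1)Q$. Summing Lemma 1 along an optimal schedule therefore gives, for every $\Lambda\succ0$,
$$O_T\le T\,B(\Lambda)+\operatorname{tr}\Lambda P_1,\qquad B(\Lambda):=\operatorname{tr}\Lambda Q+\max_u\operatorname{tr}\Psi(\Lambda^{-1}M_u).\tag{3}$$
The second lemma compares $\Psi$ with the quantity that the greedy heuristic maximizes.

**Lemma 2.** *There are $\lambda,\mu>0$ with $\lambda+\mu=\rho$ such that $\Psi(x/\mu)\le\lambda\log(1+x)$ for all $x\ge0$.*

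*Proof.* Let $F(a,z)=\operatorname{arccosh}(1+z(e^a-1)/2)$. The ratio $F(a,a)/a$ tends to $1$ as $a\to0$ and as $a\to\infty$. It exceeds $1$ because $F(a,1-e^{-a})=a$ and $a>1-e^{-a}$. So it attains its maximum $\rho$ at some $a_*>0$.

Put $r_*=\rho a_*$ and $x_*=e^{a_*}-1$. Let $\lambda$ and $\mu$ be the partial derivatives of $F$ at $(a_*,a_*)$:
$$\lambda=\frac{a_*(1+x_*)}{2\sinh r_*},\qquad\mu=\frac{x_*}{2\sinh r_*}.$$
The first order condition at $a_*$ reads $\lambda+\mu=\rho$. With $x=2\mu\sinh r$, we must show that
$$h(r)=\lambda\log(1+2\mu\sinh r)-r+\tanh(r/2)\ge0\qquad(r\ge0).$$
The identity $\cosh r_*-1=a_*x_*/2$ gives
$$\tanh(r_*/2)=\mu a_*,\qquad2\lambda\mu(1+\cosh r_*)=1+x_*.$$
The first equation shows that $h(r_*)=0$. The derivative $h'(r)$ has the sign of $2\lambda\mu(1+\cosh r)-1-2\mu\sinh r$, so the second shows that $h'(r_*)=0$. This sign is also that of $q(e^r)$, where
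$$q(w)=\mu(\lambda-1)w^2+(2\lambda\mu-1)w+\mu(\lambda+1).$$

Since $h(0)=0$, Rolle's theorem gives another zero $r_1\in(0,r_*)$ of $h'$. Thus $q$ has two distinct positive roots and $q(0)>0$, so it is negative between the roots and positive outside them. Hence $h$ increases from $0$ on $[0,r_1]$, decreases to $0$ on $[r_1,r_*]$, and increases afterwards. □

Numerically, $a_*\approx2.79$, $\lambda\approx1.0187$ and $\mu\approx0.3426$.

*Proof of Theorem 1.* Let $P_t$ be the covariances of the greedy heuristic. Each of them supplies a price, for which
$$\begin{aligned}R^*\overset{(a)}\le B(\mu P_t^{-1})&\overset{(b)}\le\mu\operatorname{tr}(P_t^{-1}Q)+\lambda\max_u\ell(P_t,M_u)\\&\overset{(c)}=\mu\operatorname{tr}(P_t^{-1}Q)+\lambda g_t.\end{aligned}\tag{4}$$
Here (a) is Eq. (3), (b) is Lemma 2 applied to each eigenvalue, and (c) is Definition 1. The trace term is paid for by the heuristic's own reward:
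$$\operatorname{tr}(P_{t+1}^{-1}Q)\le-\log\det(I-P_{t+1}^{-1}Q)=g_t+\log\det P_{t+1}-\log\det P_t.$$
Choose $\kappa\ge1$ with $Q/\kappa\preceq P_1\preceq\kappa Q$. Then $P_T\preceq\kappa TP_1$, and summing gives
$$\sum_{t\le T}\operatorname{tr}(P_t^{-1}Q)\le G_T+n\kappa+n\log(\kappa T).$$
Averaging Eq. (4) over $t\le T$ and taking the lower limit yields $R^*\le\rho R^g$. If we retain the last term of Eq. (3), the same average gives
$$O_T\le\lambda G_T+\mu(1+\kappa/T)\big(G_T+n\kappa+n\log(\kappa T)\big).$$
This proves the finite horizon statement, since $G_T=O(T)$ by Eq. (3). Example 1 below shows that $\rho$ cannot be reduced. □

### 2.1 Comparison to earlier guarantees

The guarantees of [1] hold at every horizon and allow nonlinear, time-varying sensors. Theorem 1 concerns a narrower model, and in return its factor is independent of the diffusion strength.

Some additive term is unavoidable. With $T$ fixed, $Q\to0$ and precise sensors that read subsets of the coordinates, the problem becomes maximum coverage, where the greedy factor is $1-1/e$. Thus any nondegenerate diffusion, given enough time, improves on the static guarantee.

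### 2.2 Tightness of the constant

The worst case is a choice between a wide view and a zoom.

**Example 1.** Let $n>a_*$, $p=n/a_*$, $Q=I$ and $P_1=pI$. The sensors are
$$M_0=\frac{I}{p(p-1)},\qquad M_i=\frac{x_*}p\,e_ie_i^\top\quad(i=1,\dots,n).$$
At covariance $pI$, each zoom sensor $M_i$ offers reward $a_*$. The wide sensor $M_0$ offers $n\log\frac p{p-1}>a_*$, and it returns the covariance to $pI$ at the next step. The greedy heuristic therefore uses it forever, and $R^g\to a_*$ as $n\to\infty$.

Cycling through the zoom sensors is the situation of Eq. (1), with $k=n$ and $m=a_*x_*$. Its rate is $\operatorname{arccosh}(1+a_*x_*/2)=\rho a_*$. Hence $R^*/R^g\to\rho$.

### 2.3 Online version and example

Eq. (3) gives the certificate $R^*\le B(\theta P_t^{-1})$ for any $\theta>0$ and any covariance met by the filter. It costs one eigenvalue computation per sensor. The price can also be optimized directly: by Lemma 1, $B$ is a supremum of affine functions of $\Lambda$, and so is convex.

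As an illustration, linearize the four bearing sensors of [1, Section 3.3] at the origin. After a rotation, $Q=I$ and each sensor reads one of the two coordinates with a common precision $m$. Put $r=\operatorname{arccosh}(1+m)$ and $\Lambda=\frac m{2\sinh r}I$. Then $\operatorname{tr}\Lambda Q=\tanh(r/2)$, so $B(\Lambda)=r$. By Eq. (1), alternating between the coordinates attains this rate. The bound is therefore exact for this linearized model at every noise level.

## 3 Exploiting reversibility

A factor above $1/2$ persists for mean-reverting processes, such as heat flow on a graph driven by white noise.

**Assumption 2.** *The sensors are as in Assumption 1. The state is sampled at integer times from $dx=-Hx\,ds+dw$, where $w$ is standard Brownian motion and $H$ is symmetric positive semidefinite. The initial state is Gaussian with $P_1^{-1}\succeq2H$.*

When $H\succ0$, the last condition says that the initial covariance is at most the stationary one. Rewards and the greedy heuristic are defined as before.

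**Theorem 2.** *Under Assumption 2, $R^g\ge\frac35R^*$.*

*Proof.* For any schedule, let $P(s)$ be the filter covariance at real time $s$, and let $K=P^{-1}-2H$. A measurement adds $M_u$ to $K$. Between measurements $\dot P=I-HP-PH$, so
$$\dot K=-(K/2+H)K-K(K/2+H),\qquad\frac d{ds}\log\det P=\operatorname{tr}K.$$
The first equation evolves $K$ by congruence, so $K\succeq0$ at all times. It also shows that $\operatorname{tr}K$ is nonincreasing between measurements. Since $\int_0^1e^{-2Hs}ds\preceq P_{T+1}\preceq(\|P_1\|+T)I$, the second gives, uniformly over schedules,
$$\int_1^{T+1}\operatorname{tr}K\,ds=\sum_{t\le T}\ell_t+O(\log T).\tag{5}$$

Fix $t\ge2$, and let $Z=P_t^{-1}-2H\succeq0$ be computed from the greedy heuristic. Let $K(s)$ now belong to an optimal schedule of length $T$, and define
$$W=(K+Z+2H)^{-1},\qquad L=-\log\det W.$$
Because $W\preceq P_t$, the function $L$ is bounded below, and each measurement raises it by $\ell(W,M_u)\le g_t$. Between measurements,
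$$-\dot L=\operatorname{tr}\big(WK(K+2H)\big)=\operatorname{tr}K-\operatorname{tr}(ZWK).$$
Since $0\preceq K+Z\preceq W^{-1}$,
$$4\operatorname{tr}(ZWK)=\operatorname{tr}\big((K+Z)W(K+Z)\big)-\operatorname{tr}\big((K-Z)W(K-Z)\big)\le\operatorname{tr}(K+Z).$$
Thus $-\dot L\ge\frac34\operatorname{tr}K-\frac14\operatorname{tr}Z$. Integrating, applying Eq. (5) and letting $T\to\infty$ gives
$$\tfrac34R^*\le g_t+\tfrac14\operatorname{tr}Z.$$
By monotonicity, $\operatorname{tr}Z$ is at most the integral over $[t-1,t]$ of the greedy heuristic's own $\operatorname{tr}K$. Averaging over $t$ and using Eq. (5) again yields $\frac34R^*\le\frac54R^g$. □

### 3.1 Role of the assumptions

A fixed sensor set and time-invariant dynamics are not sufficient to improve on $1/2$. The first example below is Gaussian but irreversible. The second is reversible but not Gaussian, and uses the saturation effect familiar from recharging bandits [15].

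**Example 2.** Let $x_t=(\xi_t,\ \xi_{t-1}+\eta_t,\ \zeta_t)$, where $\xi,\eta,\zeta$ are independent white Gaussian sequences with variances $1$, $1/(2m+2)$ and $1$. Sensor 1 reads the first coordinate with precision $2m+1$. Sensor 2 reads the other two, each with precision $m$.

Start from covariance $\operatorname{diag}(1,1/(m+1),1)$. The two rewards are $\log(2m+2)$ and $\log(2m+1)$, and sensor 1 reproduces this covariance. So $R^g=\log(2m+2)$. Always using sensor 2 has rate at least $2\log(m+1)$, and the ratio tends to $1/2$ as $m\to\infty$.

**Example 3.** The state consists of $n+1$ independent uniform symbols from an alphabet of size $N$, with $n\ge2$. At each step the last symbol is resampled, and each of the others is resampled independently with probability $1/n$. Sensor 1 reveals the first $n$ symbols, and sensor 2 reveals the last.

Sensor 2 always offers MI $\log N$. Sensor 1 offers $n\log N$ initially. Immediately after its own use, it offers an amount in $(\log N,\ \log N+n\log2]$, as conditioning on the resampling indicators shows. The greedy heuristic therefore always uses sensor 1. Using it only once every $k$ steps earns at least
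$$\frac{k-1+n\big(1-(1-1/n)^k\big)}k\,\log N$$
per step. Letting $N$, then $n$, then $k$ tend to infinity gives the ratio $1/2$.

## 4 Beyond greedy selection

We return to Assumption 1. In Example 1 the greedy heuristic gives the wide sensor full credit for information that later measurements would have supplied anyway. We correct for this by conditioning on a fictitious extra observation.

Assume $\sum_uM_u\succ0$. This loses nothing, since projecting the state onto the range of $\sum_uM_u$ preserves Assumption 1 and all rewards. Then $B(\Lambda)\to\infty$ whenever an eigenvalue of $\Lambda$ tends to $0$ or $\infty$. So the convex function $B$ has a minimizer $\Lambda_*\succ0$, which is computed once in advance. Throughout this section, $b$ is an exponential random variable of mean one.

**Definition 2.** *The priced greedy rule selects*
$$u_t\in\arg\max_u\ \mathbb E\log\det\big(P_t^{-1}+M_u+\Lambda_*/b\big).$$

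Its analysis rests on a scalar inequality for $U(s)=\mathbb E\log(1+bs)$. Integration by parts gives
$$U(1/p)=\mathbb E\frac1{p+b}=e^pE_1(p),\tag{6}$$
where $E_1$ is the exponential integral. We need two tabulated values, $U(1)=0.59634\ldots$ and $U(10)=2.01464\ldots$.

**Lemma 3.** *For all $j,m\ge0$,*
$$U(j+m)-(1-\delta(m))\,U(j)\ge\tfrac56\big(\Psi(m)+\delta(m)\big).$$

*Proof.* Let $v=1-e^{-2b}$. Then $\mathbb Ev=2/3$, $\mathbb Ev^2=8/15$ and, by Frullani's integral, $\mathbb E(v^2/b)=\log(9/5)$. By Cauchy–Schwarz,
$$U'(s)=\mathbb E\frac1{s+1/b}\ge\frac{(\mathbb Ev)^2}{\mathbb E[v^2(s+1/b)]}=\frac{5/6}{s+c},\qquad c=\tfrac{15}8\log\tfrac95\approx1.1021.$$
Hence $D(s)=\frac65U(s)-\log(1+s/c)$ is nonnegative and nondecreasing.

Assume $m>0$, and write $\delta=\delta(m)$ and $r=\Psi(m)+\delta$. Then $m=4\delta/(1-\delta^2)$ and $r=\log\frac{1+\delta}{1-\delta}$. Concavity of the logarithm, with weights $1-\delta$ and $\delta$, gives
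$$\begin{aligned}\log\Big(1+\frac{j+m}c\Big)-(1-\delta)\log\Big(1+\frac jc\Big)&\ge\delta\log\frac m{c\delta}-(1-\delta)\log(1-\delta)\\&=r-\delta\log c+\big[\delta\log4-(1+\delta)\log(1+\delta)\big].\end{aligned}$$
The bracket vanishes at $\delta=0$ and $\delta=1$, and its second derivative is at most $-1/2$. It is therefore at least $\delta(1-\delta)/4$. Also $D(j+m)-(1-\delta)D(j)\ge\delta D(m)$. Since $\log c<0.1$, it suffices to show that
$$D(m)+(1-\delta)/4\ge0.1.$$

- For $m\le1$, we have $\delta\le1/4$.
- For $1\le m\le10$, we have $\delta<0.82$ and $D(m)\ge D(1)>0.069$.
- For $m\ge10$, we have $D(m)\ge D(10)>0.107$.

The inequality holds in each case. □

**Theorem 3.** *Under Assumption 1, the priced greedy rule earns at least $\frac56TB(\Lambda_*)-O(\log T)$ in $T$ steps. In particular, its rate is at least $\frac56R^*$, and*
$$\tfrac56B(\Lambda_*)\le R^*\le B(\Lambda_*).$$

*Proof.* Choose coordinates in which $\Lambda_*=I$. By Eq. (2), the gradient of $\Lambda\mapsto\operatorname{tr}\Psi(\Lambda^{-1}M_u)$ at $I$ is $-\delta(M_u)$. The optimality condition for a maximum of smooth functions provides a probability vector $\pi$, supported on the sensors attaining the maximum in $B(I)$, such that
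$$Q=\sum_u\pi_u\delta(M_u),\qquad\text{and hence}\qquad B(I)=\sum_u\pi_u\operatorname{tr}(\Psi+\delta)(M_u).\tag{7}$$

We next extend Lemma 3 to matrices $J,M\succeq0$ with eigenvalues $j_i$ and $m_k$. Let $\omega_{ik}$ be the squared inner products between their orthonormal eigenvectors. These form a doubly stochastic matrix. The Golden–Thompson inequality gives
$$\operatorname{tr}e^{-\tau(J+M)}\le\sum_{i,k}\omega_{ik}e^{-\tau(j_i+m_k)}.$$
Since $U(s)=\int_0^\infty(1-e^{-\tau s})\,\mathbb E[e^{-\tau/b}]\,d\tau/\tau$, it follows that $\operatorname{tr}U(J+M)\ge\sum_{i,k}\omega_{ik}U(j_i+m_k)$. Therefore
$$\begin{aligned}\operatorname{tr}U(J+M)-\operatorname{tr}\big(U(J)(I-\delta(M))\big)&\ge\sum_{i,k}\omega_{ik}\big[U(j_i+m_k)-(1-\delta(m_k))U(j_i)\big]\\&\ge\tfrac56\operatorname{tr}(\Psi+\delta)(M).\end{aligned}\tag{8}$$

Put $J_t=P_t^{-1}$. The rule maximizes $\operatorname{tr}U(J_t+M_u)$, so its choice is at least as good as the $\pi$-average. Eqs. (7) and (8) give
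$$\operatorname{tr}U(J_t+M_{u_t})-\operatorname{tr}U(J_t)+\operatorname{tr}\big(U(J_t)Q\big)\ge\tfrac56B(I).\tag{9}$$

Finally, consider the concave function
$$V(P)=\mathbb E\log\det(P+bI)=\log\det P+\operatorname{tr}U(P^{-1}).$$
By Eq. (6), its gradient is $U(P^{-1})$. The measurement and prediction steps therefore satisfy
$$\begin{aligned}V(P_t^+)-V(P_t)&=-\ell_t+\operatorname{tr}U(J_t+M_{u_t})-\operatorname{tr}U(J_t),\\V(P_{t+1})-V(P_t^+)&\ge\operatorname{tr}\big(U(J_{t+1})Q\big).\end{aligned}$$
Summing over $t$ and using Eq. (9),
$$\sum_{t\le T}\ell_t\ge\tfrac56TB(I)-\operatorname{tr}\big(U(J_1)Q\big)+V(P_1)-V(P_{T+1}).$$
By Jensen's inequality, $V(P_{T+1})\le\log\det(P_1+TQ+I)=O(\log T)$. The remaining claims follow from Eq. (3). □

If sensors are drawn independently from $\pi$, Eq. (9) holds in conditional expectation. This random schedule thus achieves the same factor in expectation without consulting the filter.

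### 4.1 Limits on efficient algorithms

The factor $5/6$ cannot be improved by much. We use Feige's hardness theorem for coverage [16], in the form used in [17]:

*For all $\beta,\epsilon>0$, given $k$ and a family of subsets of $\{1,\dots,n\}$ of size $n/k$ each, it is NP-hard to distinguish between the following cases. (i) Some $k$ of the sets partition $\{1,\dots,n\}$. (ii) For each $j\le\beta k$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\epsilon$ of the points.*

Our reduction compares regular sampling with Poisson sampling, in the spirit of the hardness results for concave coverage in [18].

**Theorem 4.** *Unless P = NP, no polynomial time algorithm returns a number in $[0.877R^*,R^*]$ for every model satisfying Assumption 1.*

*Proof.* Take $\beta=\log(1/\epsilon)$. We may assume $k\ge1/\epsilon$, since smaller $k$ can be handled by enumeration. As $e^{-j/k}-(1-1/k)^j\le1/k$, in case (ii) any $j$ sets cover at most a fraction $1-e^{-j/k}+2\epsilon$. This holds for every $j$, being trivial for $j>\beta k$.

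Let $Q=P_1=I$. For each set, introduce a sensor that reads each of its coordinates with precision $20/k$. The coordinates are then filtered separately. In case (i), cycling through the partition and applying Eq. (1) gives
$$R^*\ge\frac nk\operatorname{arccosh}11>3.0889\,\frac nk.$$

In case (ii), take any schedule of length $T$. It makes $Tn/k$ scalar readings, and the first readings of the coordinates contribute $O(\log T)$ in total. Any other reading comes some number $d$ of steps after the previous reading of its coordinate. Its prior variance is at most $k/20+d$, so its reward is at most
$$\log(2+20d/k)=\log2+\int_0^\infty\min(d/k,\tau)\,\nu(\tau)\,d\tau,\qquad\nu(\tau)=\frac{400}{(2+20\tau)^2}.\tag{10}$$

For an integer $j\ge0$, count the pairs $(i,t)$ such that coordinate $i$ is read during the $j$ steps ending at time $t\le T$. Each gap $d$ accounts for $\min(d,j)$ such pairs, and different gaps account for different pairs. Thus
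$$\sum_{\text{gaps}}\min(d,j)\le Tn\,(1-e^{-j/k}+2\epsilon).$$
This extends to real $j\ge0$, because the left side is linear between integers and the right side is concave.

Now sum Eq. (10) over the readings, with $j=k\tau$. Using $1-e^{-\tau}=\mathbb E\min(b,\tau)$ and $\int_0^\infty\nu=10$, we obtain
$$R^*\le\frac nk\big(\log2+U(10)+20\epsilon\big)<(2.7078+20\epsilon)\frac nk.$$
For small $\epsilon$ this is below $0.877\times3.0889\,n/k$, so the algorithm would distinguish the two cases. □

## 5 Conclusion

For a Gaussian random walk with fixed linear sensors, the worst-case long-run factor of the greedy heuristic is exactly $1/\rho\approx0.7346$. One convex optimization yields a one-step rule with factor $5/6$, and approximating the optimal rate within $0.877$ is NP-hard. Two constants remain undetermined: the approximation threshold below $0.877$, and the exact greedy factor for reversible linear diffusions, which lies between $3/5$ and $1/\rho$.
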